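\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{frontmatter}

\title{Exact limits of energy decay for an Euler-Bernoulli beam controlled by time-dependent boundary dampers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the beam $\rho(x)u_{tt}+(r(x)u_{xx})_{xx}=0$, with positive $C^4$ coefficients and no internal damping, clamped at $x=0$ and attached at $x=\ell$ to constant springs and to one or two dampers. The damper coefficients are positive functions of time. They are chosen independently of the initial data, with no prescribed bound on their size or rate of change. We determine which energy estimates such dampers can produce. Let $\varphi\ge0$ be continuous and nonincreasing on $[0,T]$, with $\varphi(0)=1$. The dampers can achieve $\E(t)\le(\varphi(t)+\eps)\E(0)$ for every $\eps>0$ if and only if $\E(t)\le\varphi(t)\E(0)$ can be achieved when they are replaced by arbitrary active actuators whose action depends linearly on the whole initial state. This is also equivalent to a family of trace inequalities, linear in $\sqrt\varphi$, which involve only the natural frequencies and the tip values of the modes. We deduce an exact variational formula for the critical time $T_*$ beyond which the dampers can remove all but an arbitrarily small fraction of the energy of all solutions. If $T_*<\infty$, as is always the case when the velocity damper is present, we also find, for each $\sigma>0$, the best constant $M$ in $\E(t)\le Me^{-\sigma t}\E(0)$. For a uniform cantilever with a velocity damper and no springs, $T_*$ lies between a quarter of the fundamental period and one full period.
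\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the fastest energy decay that boundary dampers can produce in the system
\begin{equation}\label{1}
\left\{\begin{array}{l}
\rho(x)u_{tt}+\left(r(x)u_{xx}\right)_{xx}=0,\quad x\in(0,\ell),~t>0,\\[4pt]
u(x,0)=u_0(x),\quad u_t(x,0)=u_1(x),\quad u(0,t)=u_x(0,t)=0,\\[4pt]
\left(-r(x)u_{xx}\right)_{x=\ell}=k_r u_x(\ell,t)+k_a(t)\,u_{xt}(\ell,t),\\[4pt]
\left(\left(r(x)u_{xx}\right)_x\right)_{x=\ell}=k_d\,u(\ell,t)+k_v(t)\,u_t(\ell,t).
\end{array}\right.
\end{equation}
Here $u$ is the deflection, $\rho$ the mass density and $r$ the flexural rigidity. The constants $k_r,k_d\ge0$ are the stiffnesses of a rotational and a translational spring. The coefficients $k_a,k_v\ge0$ belong to an angular damper and a velocity damper. They may follow a schedule in time, but one schedule has to serve for all initial data. Whatever the schedule, the total energy $\E(t)$ cannot increase.

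For constant dampers, exponential stability has been proved for many versions of (\ref{1}); see \cite{CDKP,CKMWW,Guo,Augner}. Baysal, Hasanov and Kawano \cite{BHK} raised the question of how the constants in
\begin{equation}\label{2}
\E(t)\le M e^{-\sigma t}\,\E(0),\qquad t\ge0,
\end{equation}
depend on the beam and on its boundary controls. They obtained explicit $M$ and $\sigma$ when the equation contains a term $\mu(x)u_t$ with $\mu\ge\mu_0>0$. For $\mu=0$, when the dampers do all the work, their rate depends on the individual solution. We ask which estimates the dampers can deliver in this case, when they are used in the best possible way.

Fast decay by other means is well known. Active feedback from the full state gives any rate $\sigma$ \cite{Komornik,SGK}. The work closest to ours is that of Ghisi, Gobbino and Haraux \cite{GGH}, who obtained arbitrary rates from a pulsating damping term $2\delta(t)u_t$ acting on the whole body. There the modes are uncoupled and are damped one after another. This gives a sufficient time, but not the least time or the best constants. A tip damper couples all the modes. Dampers with a variable coefficient go back to semi-active vibration control \cite{KCH}. Memoryless time-dependent output feedback is also the subject of Brockett's problem \cite{Brockett}, for which rapidly oscillating gains were used in finite dimensions in \cite{MA}.

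Our main result, Theorem \ref{T1}, is a necessary and sufficient condition. For smooth $\rho$ and $r$, and up to an arbitrarily small error, the dampers attain a continuous nonincreasing bound $\E(t)\le\varphi(t)\E(0)$, $\varphi(0)=1$, exactly when some linear active control attains it. The active control may know the entire state and may supply energy, while the dampers can do neither. The nonconvex problem of designing $k_a(t)$ and $k_v(t)$ therefore has the same value as a convex one. Its dual gives exact formulas for the least remaining energy, for the critical damping time and, when this time is finite, for the best $M$ in (\ref{2}) (Theorem \ref{T2}). Explicit bounds for the critical time are given in Section 4.

The proof uses high modes of the beam as a store, both of energy and of information about the initial state. The dampers move energy into this store and later draw on it to drive the low modes. The idea of imitating an active device by a passive one with an energy tank is known in control theory \cite{DS,SDD}, where the tank is an additional component. Here the tank and its coupling have to be created by the nonnegative scalar coefficients in (\ref{1}).

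\section{Energy identity and dissipativity of system (\ref{1})}

Throughout the paper we assume that
\begin{equation}\label{3}
\rho,r\in C^4[0,\ell],\qquad \rho,r>0 \text{ on }[0,\ell],\qquad k_r,k_d\ge0 .
\end{equation}
Three configurations are treated together, each with an index set $J$:
\begin{itemize}
\item[(V)] the velocity damper alone: $k_a\equiv0$, $J=\{1\}$;
\item[(A)] the angular damper alone: $k_v\equiv0$, $J=\{2\}$;
\item[(AV)] both dampers: $J=\{1,2\}$.
\end{itemize}
Put $k_1=k_v$ and $k_2=1/k_a$. A \emph{gain} is a matrix $k(t)=\mathrm{diag}(k_j(t))_{j\in J}$ with nonnegative, measurable, locally bounded entries. The value $k_2=0$ describes a locked angular damper. The gains provided by our theorems are smooth and strictly positive.

Let $\mathcal V^2=\{v\in H^2(0,\ell):v(0)=v'(0)=0\}$, $(u,v)_\rho=\int_0^\ell\rho uv\,dx$ and
\[
\fa(u,v)=\int_0^\ell ru''v''dx+k_ru'(\ell)v'(\ell)+k_du(\ell)v(\ell).
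\]
The total energy is $\E=\frac12[(u_t,u_t)_\rho+\fa(u,u)]$, and the weak form of (\ref{1}) is
\begin{equation}\label{4}
\frac{d}{dt}(u_t,v)_\rho+\fa(u,v)=-k_vu_t(\ell,t)v(\ell)-k_au_{xt}(\ell,t)v'(\ell),\quad v\in\mathcal V^2 .
\end{equation}

Let $\phi_n$, $n\ge1$, be the $\rho$-orthonormal eigenfunctions of $\fa$, with eigenvalues $\omega_n^2$ in increasing order. They are taken on $\mathcal V^2$ in case (V), and on the subspace $\{v'(\ell)=0\}$ in cases (A) and (AV). In the last two cases we add the index $n=0$, with $\omega_0=0$ and with $\phi_0$ an $\fa$-unit vector that is $\fa$-orthogonal to this subspace. Set $S=\{\pm\omega_n\}$ and
\[
\beta_{1n}=\phi_n(\ell),\quad \beta_{2n}=\frac{i\,r(\ell)\phi_n''(\ell)}{\omega_n}\quad(n\ge1),\qquad \beta_{10}=0,\quad\beta_{20}=\frac1{\phi_0'(\ell)} .
\]
The following facts are classical in nature. We include the proof for our boundary conditions.

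\begin{proposition}\label{P1}
There is $c>0$ such that $\omega_{n+1}-\omega_n\ge cn$ for $n\ge1$. The functions $\phi_n$ are uniformly bounded, and for each $j\in J$ the sequence $|\beta_{jn}|$ has a finite positive limit. Moreover, $\phi_n(\ell)\ne0$ for $n\ge1$. In case {\rm(A)} with $k_d=0$, also $\phi_n''(\ell)\neq0$ for $n\ge1$.
\end{proposition}
\textbf{Proof.} Let $\phi$ be an eigenfunction. As a function of $\ell-x$, the vector $(\phi,-\phi',r\phi'',-(r\phi'')')$ solves a system in which the derivative of each component is a positive multiple of the next one, cyclically. If this vector is nonnegative and nonzero at $x=\ell$, then all its components are positive at $x=0$, which is impossible. By the boundary conditions, this would happen for $\phi$ or $-\phi$ if $\phi(\ell)=0$. It would also happen if $\phi'(\ell)=\phi''(\ell)=0$ and $k_d=0$. This proves the last two assertions and shows that the eigenvalues are simple.

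Put $\kappa=(\rho/r)^{1/4}$, $b=(\rho^3r)^{-1/8}$, $X(x)=\int_0^x\kappa$ and $\Lambda=X(\ell)$. We use Birkhoff's asymptotic formulas (\cite[\S4]{Naimark}, after the Liouville substitution; see also \cite{Guo}). For large $s$, each solution of $(r\phi'')''=s^4\rho\phi$ satisfies, uniformly in $x$ and for $0\le l\le3$,
\begin{gather*}
\phi^{(l)}(x)=(s\kappa(x))^l\,b(x)\left[Y^{(l)}(sX(x))+O(s^{-1}\max|c_j|)\right],\\
Y(\eta)=c_1\cos\eta+c_2\sin\eta+c_3e^{-\eta}+c_4e^{\eta-s\Lambda},
\end{gather*}
with some constants $c_1,\dots,c_4$. For an eigenfunction, the clamped end and the shear condition give, up to errors of the same order, $-c_1=c_2=c_3$ and $c_4=c_3(\cos s\Lambda+\sin s\Lambda)$. So we may take $c_3=1$. Up to $O(1/s)$, the remaining boundary condition gives
\[
\begin{array}{lll}
\cos s\Lambda=0,& |Y(s\Lambda)|=2&\text{in case (V)},\\[2pt]
\cos s\Lambda+\sin s\Lambda=0,\quad& |Y(s\Lambda)|=|Y''(s\Lambda)|=\sqrt2\quad&\text{otherwise}.
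\end{array}
\]
Also $\int\rho|\phi|^2\to\Lambda$. This yields the uniform bound and the limits of $|\beta_{jn}|$. Two large values $s=\sqrt{\omega_n}$ cannot lie within $O(1/s)$ of the same root of the trigonometric equation, since the two orthogonal eigenfunctions would then differ by $o(1)$ in $L^2$. Hence $\sqrt{\omega_{n+1}}-\sqrt{\omega_n}\ge\pi/\Lambda-o(1)$, and the gap estimate follows. \hfill$\Box$

\medskip
We describe the state by the coordinates
\[
z_n=(u_t,\phi_n)_\rho+i\,\fa(u,\phi_n)/\omega_n\in\mathbb C\quad(n\ge1),\qquad z_0=\fa(u,\phi_0)\in\R .
\]
They range over a \emph{real} Hilbert space $H$ with $\langle z,\zeta\rangle=\sum\re(\bar z_n\zeta_n)$, and $\|z\|^2=2\E$. System (\ref{1}) becomes
\begin{equation}\label{5}
\dot z_n=i\omega_nz_n+\sum_{j\in J}\beta_{jn}f_j,\qquad y_j=\sum_n\re(\bar\beta_{jn}z_n),\qquad z(0)=z^0,
\end{equation}
closed by the relation $f=-ky$. Here $f_1$ is the force applied at the tip, $y_1=u_t(\ell,t)$, $f_2=u_{xt}(\ell,t)$, and $y_2$ is the applied moment.

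In case (V) this is (\ref{4}) with $v=\phi_n$. In the other cases, integration by parts gives
\[
(\phi_0,\phi_n)_\rho=-r(\ell)\phi_n''(\ell)\phi_0'(\ell)/\omega_n^2=O(n^{-2}),
\]
so the expansion of $\phi_0$ in the $\phi_n$, $n\ge1$, converges uniformly. For $n\ge1$ the real parts in (\ref{5}) are (\ref{4}) with $v=\phi_n$. The remaining equations define $f_2$ and say that $u_t$ is the derivative of $u$. Termwise differentiation then gives $y_1=u_t(\ell,t)$ and
\[
\frac{d}{dt}(u_t,\phi_0)_\rho+\fa(u,\phi_0)=f_1\phi_0(\ell)+y_2\phi_0'(\ell).
\]
Thus (\ref{4}) with $v=\phi_0$ reads $y_2=-k_af_2$, as required.

We write $(Az)_n=i\omega_nz_n$. Let $H_N$ be the space of the modes $n\le N$, and $\Pi_N$ the orthogonal projection onto it. Define $B_N:\R^J\to H_N$ by $(B_Nf)_n=\sum_j\beta_{jn}f_j$. For large $n$, $\beta_{1n}$ is real, $\beta_{2n}$ is imaginary, and those with $j\in J$ are nonzero. Hence $B_N$ is injective for large $N$.

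\begin{proposition}\label{P2}
For $z^0\in H$ and $f\in L^2(0,T;\R^J)$, the solution of (\ref{5}) lies in $C([0,T];H)$, and $y=Cz^0+Gf$, where $C$ and $G$ are bounded operators into $L^2(0,T;\R^J)$. Moreover,
\begin{equation}\label{6}
z(t)=e^{tA}\big(z^0+C^*(1_{(0,t)}f)\big),\qquad \|z(t)\|^2=\|z^0\|^2+2\int_0^tf\cdot y\,ds .
\end{equation}
The norm of $G$ on $L^2(0,\tau)$ is $O(\sqrt\tau)$ as $\tau\to0$. For every gain, $I+Gk$ is invertible on $L^2(0,T)$, with a bound for the inverse that depends on $k$ only through an upper bound for $k$ on $(0,T)$.
\end{proposition}
\textbf{Proof.} The operator $G$ is the causal Laplace multiplier with entries
\begin{equation}\label{7}
\widehat G_{jl}(\lambda)=\frac12\sum_n\left(\frac{\bar\beta_{jn}\beta_{ln}}{\lambda-i\omega_n}+\frac{\beta_{jn}\bar\beta_{ln}}{\lambda+i\omega_n}\right).
\end{equation}
By Proposition \ref{P1}, any $p+1$ points of $S$ span an interval of length at least $c'p^2$. Consider any family of terms in (\ref{7}) whose poles are at distance at least $\Delta\ge1$ from $\lambda$. Ordering the poles by distance, we see that the sum of the moduli of these terms is at most
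\begin{equation}\label{8}
\mathrm{const}\cdot\sum_{p\ge0}(\Delta+p^2)^{-1}=O(\Delta^{-1/2}).
\end{equation}
Thus $G$ and its modal truncations have norm $O(a^{-1/2})$ in $L^2(\R_+,e^{-2at}dt)$ for $a\ge1$, and the truncations converge strongly. The choice $a=1/\tau$ gives the bound on $(0,\tau)$. A Neumann series with large $a$ inverts $I+Gk$.

Formulas (\ref{6}) are elementary for the truncated system. With $z^0=0$ they show that $(C\Pi_N)^*$ is bounded uniformly in $N$, so $C$ is bounded. Now let $N\to\infty$. The norms $\|\Pi_Nz(t)\|$ converge uniformly in $t$, and hence so does $\Pi_Nz(t)$. \hfill$\Box$

\medskip
Each gain therefore defines a unique solution $z(t)=U_k(t)z^0$, and
\begin{equation}\label{9}
(I+Gk)y=Cz^0,\qquad\|U_k(t)z^0\|^2=\|z^0\|^2-2\int_0^tky\cdot y\,ds .
\end{equation}
In particular, $\|U_k(t)\|\le1$.

\begin{remark}\label{R1}
Let gains $k'$ tend to $k$ boundedly and almost everywhere on $(0,T)$. Since $(I+Gk')(y'-y)=G(k-k')y$, the outputs converge in $L^2$. By (\ref{9}), $\|U_{k'}(t)z^0\|\to\|U_k(t)z^0\|$ uniformly on $[0,T]$, for each $z^0$.
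\end{remark}

The next statement describes the response to a rapidly oscillating input.

\begin{proposition}\label{P3}
Let $h\in L^2(0,T;\mathbb C)$. Then, in $L^2(0,T)$,
\begin{align}
&G_{jl}(e^{i\nu t}h)\to0&&\text{as }\dist(\nu,S)\to\infty,\label{10}\\
&G_{jl}(e^{i\omega_nt}h)-\tfrac12\bar\beta_{jn}\beta_{ln}\,e^{i\omega_nt}\int_0^th\,ds\to0&&\text{as }n\to\infty.\label{11}
\end{align}
\end{proposition}
\textbf{Proof.} Extend $h$ by zero. The Laplace transform of $e^{-i\nu t}G_{jl}(e^{i\nu t}h)$ is $\widehat G_{jl}(\lambda+i\nu)\hat h(\lambda)$. By (\ref{8}), on the line $\re\lambda=1$ the first factor is uniformly bounded and tends to zero pointwise as $\dist(\nu,S)\to\infty$. The same holds for $\widehat G_{jl}(\lambda+i\omega_n)-\bar\beta_{jn}\beta_{ln}/(2\lambda)$ as $n\to\infty$, because the gaps of $S$ tend to infinity. Apply Plancherel's theorem and dominated convergence. \hfill$\Box$

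\medskip
We shall use the inequality of Montgomery and Vaughan \cite{MV}: if the real frequencies $\nu$ are at mutual distance at least $g$, then
\begin{equation}\label{12}
\left|\int_0^\tau\Big|\sum_\nu a_\nu e^{i\nu t}\Big|^2dt-\tau\sum_\nu|a_\nu|^2\right|\le\frac{2\pi}{g}\sum_\nu|a_\nu|^2 .
\end{equation}

\begin{proposition}\label{P4}
For all $\tau,\eps>0$ there are a constant gain $k=KI$, $K>0$, and an integer $N$ such that $\|(I-\Pi_N)U_k(\tau)\|\le\eps$.
\end{proposition}
\textbf{Proof.} Fix $j\in J$ and $0<b<\lim|\beta_{jn}|$. Given $K$, take an integer $p$ so large that $K\|G\|\le1$ on $L^2(0,\tau/p)$. On this interval $\|y\|\ge\frac12\|Cz^0\|$, by (\ref{9}). If $z^0$ is orthogonal to sufficiently many modes, (\ref{12}) gives $\|Cz^0\|^2\ge b^2\tau\|z^0\|^2/(4p)$. Hence
\[
\|U_k(\tau/p)z^0\|^2\le\left(1-\frac{Kb^2\tau}{8p}\right)\|z^0\|^2
\]
on a subspace of finite codimension. It follows that $U_k(\tau)=U_k(\tau/p)^p$ is the sum of an operator of finite rank and an operator of norm at most $e^{-Kb^2\tau/16}$. Choose $K$ large, and then $N$ large. \hfill$\Box$

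\section{Attainable energy decay estimates for system (\ref{1})}

A \emph{profile} on $[0,T]$ is a continuous nonincreasing function $\varphi:[0,T]\to[0,1]$ with $\varphi(0)=1$.

We compare the dampers with the widest class of actuators, for which the input in (\ref{5}) may even be a distribution. To eliminate the input, we test against states with zero output. Put $\D=\frac d{dt}-A$. A function $z\in L^2(0,T;H)$ is a \emph{controlled motion from $z^0$} if
\begin{equation}\label{13}
\langle z^0,\zeta(0)\rangle+\int_0^T\langle z,\D\zeta\rangle\,dt=0
\end{equation}
for all $N$ and all smooth $\zeta:[0,T]\to\ker B_N^*\subset H_N$ that vanish near $T$. Every solution of (\ref{5}), with any input, is a controlled motion.

A \emph{test matrix} is a smooth, compactly supported function $Z$ on $[0,\infty)$ whose values are real-linear maps of some $H_N$ into itself, with $B_N^*Z(t)=0$ for all $t$. We write $\|\cdot\|_1$ for the trace norm. For every gain we have $\frac d{dt}\tr(Z^*\Pi_NU_k)=\tr((\D Z)^*\Pi_NU_k)$, the traces being taken on $H_N$. Therefore
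\begin{equation}\label{14}
\tr Z(0)\le\int_0^T\|U_k(t)\|\,\|\D Z(t)\|_1\,dt+\|U_k(T)\|\,\|Z(T)\|_1 .
\end{equation}
Each test matrix thus limits the speed of decay. We shall show that there are no other limits.

We say that a profile $\varphi$ is \emph{attained by active control} if there is a linear map assigning to each $z^0\in H$ a controlled motion $z$ from $z^0$ with $\|z(t)\|^2\le\varphi(t)\|z^0\|^2$ almost everywhere.

\begin{proposition}\label{P5}
Let $\varphi$ be attained by active control. For all $N$ and $\eta>0$ there is a linear choice of inputs $f$ for the data $z^0\in H_N$ such that $f$ and $y$ in (\ref{5}) are smooth on $[0,T]$ and $\|z(t)\|^2\le(\varphi(t)+\eta)\|z^0\|^2$ on $[0,T]$.
\end{proposition}
\textbf{Proof.} Extend the given motion by $e^{tA}z^0$ for $t<0$, and by zero for $t>T$. Let $z^\eps=\psi*z$, where $\psi\in C_c^\infty(0,\eps)$ is a probability density. By (\ref{13}), $\int\langle z,\D\zeta\rangle dt=0$ for all $N'$ and all $\zeta\in C_c^\infty((-\infty,T);\ker B_{N'}^*)$. Taking $\zeta(s)=\psi(t-s)\zeta^0$, we find that $\D\Pi_{N'}z^\eps(t)$ lies in the range of $B_{N'}$ for $t\le T$.

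Since $B_{N'}$ is injective for large $N'$, the function $z^\eps$ solves (\ref{5}) with one input $f$, independent of $N'$. This input is smooth, linear in $z^0$, and zero near $t=0$. The initial state is $Q_\eps z^0$, where $Q_\eps=\int\psi(s)e^{-sA}ds$ preserves $H_N$ and tends to the identity there. The output is smooth, because $CQ_\eps z^0$ is a finite trigonometric sum and $G$ commutes with differentiation on inputs that vanish near $0$. Finally, $\|z^\eps(t)\|^2\le\varphi((t-\eps)^+)\|z^0\|^2$. Replace $z^0$ by $Q_\eps^{-1}z^0$ and take $\eps$ small. \hfill$\Box$

\medskip
The next proposition is the main step. A vector $w(t)\in\R^d$ will be stored in the amplitudes of many high modes. These modes add a fast term $w\cdot\Xi^j$ to the output $y_j$, where $\Xi^j$ is a known quasiperiodic signal whose values have an almost Gaussian distribution. The $j$-th gain is switched on only when $\Xi^j$ is near a chosen point $m_j(t)$. This couples the stored vector to the low modes in a way that we can prescribe.

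\begin{proposition}\label{P6}
Let $\varphi$ be attained by active control. For all $N$ and $\eps>0$ there is a smooth gain such that
\[
\|U_k(t)z^0\|^2\le(\varphi(t)+\eps)\|z^0\|^2,\qquad z^0\in H_N,~t\in[0,T].
\]
\end{proposition}
\textbf{Proof.} \emph{Step 1. The stored vector.} Fix $\eta>0$ and take the trajectories of Proposition \ref{P5}. Identify $H_N$ isometrically with $\R^d$. Then $f_j=\mathbf f_j(t)\cdot z^0$ and $y_j=\mathbf y_j(t)\cdot z^0$, with smooth column vectors $\mathbf f_j,\mathbf y_j$. Choose a smooth function $p$ with $\dot p<0$ and $\varphi+2\eta\le p\le\varphi+3\eta$ on $[0,T]$. Consider the $d\times d$ matrix equation
\begin{equation}\label{15}
\dot W=W^{-\top}\Big(\tfrac12\dot p\,I-\sum_j\mathbf y_j\mathbf f_j^\top\Big),\qquad W(0)=\sqrt{p(0)-1}\;I .
\end{equation}
For $w=Wz^0$ we get $\frac d{dt}|w|^2=\dot p\,|z^0|^2-2f\cdot y$. By (\ref{6}),
\[
|w(t)|^2=p(t)|z^0|^2-\|z(t)\|^2 .
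\]
Thus $\eta I\le W^\top W\le p(0)I$ as long as $W$ exists. Hence $W$ is smooth and invertible on all of $[0,T]$.

\emph{Step 2. The shape of the gain.} Fix $\delta>0$ so small that the matrix $P=-\frac12\dot p\,I-\delta\sum_j\mathbf f_j\mathbf f_j^\top$ is positive definite on $[0,T]$. Put
\[
m_j=-W^{-\top}(\mathbf y_j+\delta\mathbf f_j),\qquad\Sigma=\frac{\delta}{|J|}\,W^{-\top}PW^{-1}.
\]
Choose an infinite set $\mathcal N$ of indices $n>N$ along which $\beta_{jn}\to\beta_j\ne0$ for each $j\in J$. Let $\alpha_j=|\beta_j|^2/2$, and let $g_j$ be the centered Gaussian density on $\R^d$ with covariance $\alpha_jI$. Take a probability density $\chi\in C_c^\infty(\R^d)$ with mean zero and covariance $I$, and define
\begin{equation}\label{16}
K_j(t,\xi)=\frac{\chi\big(\Sigma^{-1/2}(\xi-m_j)\big)}{\delta\,\sqrt{\det\Sigma}\;g_j(\xi)} .
\end{equation}
This function is smooth, nonnegative, compactly supported in $[0,T]\times\R^d$, and independent of $z^0$. The product $\delta K_jg_j$ is a probability density with mean $m_j$ and covariance $\Sigma$.

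For fixed $z^0$, put $v_j(t,\xi)=y_j(t)+w(t)\cdot\xi$ and $h_j=-K_jv_j$. Since $y_j+w\cdot m_j=-\delta f_j$, we obtain
\begin{align}
\int h_jg_j\,d\xi&=f_j,\label{17}\\
\sum_j\int h_j\,\xi\,g_j\,d\xi&=\sum_jf_jm_j-W^{-\top}Pz^0=\dot w,\label{18}\\
\sum_j\int K_jv_j^2\,g_j\,d\xi&=\delta|f|^2+Pz^0\cdot z^0=-\tfrac12\dot p\,|z^0|^2 .\label{19}
\end{align}

\emph{Step 3. The carrier frequencies.} Let $R\ge1$ be an integer and let $L\ge2$. Choose $\Omega_1<\dots<\Omega_{dR}$ successively among the $\omega_n$, $n\in\mathcal N$, so that $\Omega_1\ge L$ and, with $s_l=\Omega_1+\dots+\Omega_{l-1}$,
\[
\Omega_l\ge Ls_l,\qquad\dist(\Omega_l,S\setminus\{\Omega_l\})\ge s_l+L .
\]
This is possible because the gaps tend to infinity. The choice has two consequences.

(a) If $\mathbf n\in\{0,\pm1\}^{dR}$ has at least two nonzero entries, then $\dist(\mathbf n\cdot\Omega,S)\ge L$. Indeed, if $l$ is the last index with a nonzero entry, then $\mathbf n\cdot\Omega=\pm\Omega_l+\nu$ with $L\le|\nu|\le s_l$.

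(b) Let $[\,\cdot\,]$ denote the mean over $\vartheta\in\mathbb T^{dR}$. For $\Psi$ continuous on $[0,T]\times\mathbb T^{dR}$,
\[
\int_0^t\Psi(s,s\Omega)\,ds\to\int_0^t[\Psi(s,\cdot)]\,ds\qquad\text{as }L\to\infty,
\]
uniformly in $t$. Indeed, $|\mathbf n\cdot\Omega|\to\infty$ for each nonzero $\mathbf n\in\mathbb Z^{dR}$, so it suffices to approximate $\Psi$ uniformly by trigonometric polynomials in $\vartheta$ with smooth coefficients.

Relabel the frequencies as $\Omega_{ab}=\omega_{n(a,b)}$, where $1\le a\le d$ and $1\le b\le R$. Define $\Xi^j:\mathbb T^{dR}\to\R^d$ and the gain by
\begin{equation}\label{20}
\Xi^j_a(\vartheta)=\frac1{\sqrt R}\sum_{b=1}^R\re\big(\bar\beta_je^{i\vartheta_{ab}}\big),\qquad k_j(t)=K_j\big(t,\Xi^j(t\Omega)\big).
\end{equation}
The gain is bounded independently of $R$ and $L$. The vector $\Xi^j$ has mean zero and covariance $\alpha_jI$. By the central limit theorem, its distribution tends to $g_j\,d\xi$ as $R\to\infty$. Below, $o(1)$ denotes a quantity whose norm tends to zero when we first take $\limsup_{L\to\infty}$ and then let $R\to\infty$.

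\emph{Step 4. The output.} Let $\tilde z^0$ be obtained from $z^0$ by placing the real number $w_a(0)/\sqrt R$ in each coordinate $n(a,b)$. Then
\begin{equation}\label{21}
\|\tilde z^0\|^2=p(0)|z^0|^2,\qquad\|\tilde z^0-z^0\|^2\le3\eta|z^0|^2,
\end{equation}
and $(C\tilde z^0)_j=(Cz^0)_j+w(0)\cdot\Xi^j(t\Omega)+o(1)$. Put $\tilde v_j(t)=v_j(t,\Xi^j(t\Omega))$. We claim that
\begin{equation}\label{22}
C\tilde z^0-G(k\tilde v)=\tilde v+o(1)\qquad\text{in }L^2(0,T).
\end{equation}
The $j$-th component of $-k\tilde v$ is $h_j(t,\Xi^j(t\Omega))$. We split the Fourier series in $\vartheta$ as
\begin{equation}\label{23}
h_j(t,\Xi^j(\vartheta))=h_j^0(t)+\alpha_j^{-1}h_j^1(t)\cdot\Xi^j(\vartheta)+h_j^2(t,\vartheta)+h_j^3(t,\vartheta).
\end{equation}
The first term is the mean $h^0_j=[h_j(t,\Xi^j)]$. The second collects the harmonics $e^{\pm i\vartheta_{ab}}$. It has the stated form, with $h_j^1=[h_j(t,\Xi^j)\,\Xi^j]$, because the left side is even in each $\vartheta_{ab}-\arg\beta_j$ and, for fixed $a$, symmetric in $\vartheta_{a1},\dots,\vartheta_{aR}$. The term $h_j^2$ collects the finitely many harmonics described in (a). The term $h_j^3$ collects those for which some entry of $\mathbf n$ has modulus at least $2$. We apply $G$ to each term at $\vartheta=t\Omega$.

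By (a) and (\ref{10}), the response to $h_j^2$ tends to zero as $L\to\infty$.

To estimate $h_j^3$, fix $(a,b)$. The variable $\vartheta_{ab}$ enters $\Xi^j$ through one first harmonic of size $O(R^{-1/2})$. By Taylor's formula, $h_j(t,\Xi^j)$ differs uniformly by $O(R^{-1})$ from a trigonometric polynomial of degree one in $\vartheta_{ab}$. So the harmonics with $|\mathbf n_{ab}|\ge2$ have total squared norm $O(R^{-2})$. Summing over the $dR$ pairs $(a,b)$ gives $[\,|h_j^3|^2]=O(R^{-1})$, uniformly in $t$. By (b) and the boundedness of $G$, the response to $h^3_j$ is $o(1)$.

For the resonant term, multiply (\ref{11}) by $\bar\beta_l$, take real parts and sum over the carriers. This gives
\[
G_{jl}\big(\alpha_l^{-1}h_l^1\cdot\Xi^l(t\Omega)\big)=\Big(\int_0^th_l^1\,ds\Big)\cdot\Xi^j(t\Omega)+o(1).
\]
Hence the $j$-th component of the left side of (\ref{22}) is
\[
(Cz^0+Gh^0)_j+\Big(w(0)+\int_0^t\sum_lh_l^1\,ds\Big)\cdot\Xi^j(t\Omega)+o(1).
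\]
The functions $h_j$ and $h_j\xi$ are bounded and continuous. By the central limit theorem and (\ref{17})--(\ref{18}), $h^0\to f$ and $\sum_lh_l^1\to\dot w$ boundedly and pointwise as $R\to\infty$. Also, by (b), $\|e\cdot\Xi^j(t\Omega)\|_{L^2}^2\to\alpha_j\|e\|^2_{L^2}$ as $L\to\infty$, for every continuous $e:[0,T]\to\R^d$. Since $Cz^0+Gf=y$, this proves (\ref{22}).

\emph{Step 5. The energy.} Let $\tilde y$ be the output of the solution $U_k(t)\tilde z^0$. By (\ref{9}) and (\ref{22}), $(I+Gk)(\tilde y-\tilde v)=o(1)$. The gains are uniformly bounded, so $\tilde y-\tilde v=o(1)$ by Proposition \ref{P2}. The functions $k\tilde v$ are uniformly bounded as well. Using (b), the central limit theorem and (\ref{19}), we get, uniformly in $t$,
\[
2\int_0^tk\tilde y\cdot\tilde y\,ds=2\int_0^tk\tilde v\cdot\tilde v\,ds+o(1)=(p(0)-p(t))|z^0|^2+o(1).
\]
By (\ref{9}) and (\ref{21}), $\|U_k(t)\tilde z^0\|^2=p(t)|z^0|^2+o(1)$. The gain does not depend on $z^0$, and $\tilde z^0$ is linear in $z^0$. The error is thus a quadratic form on $\R^d$, and it is small uniformly on the unit ball. For suitable $R$ and $L$, (\ref{21}) and $\|U_k(t)\|\le1$ now give
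\[
\|U_k(t)z^0\|\le\Big(\sqrt{\varphi(t)+4\eta}+\sqrt{3\eta}\Big)\|z^0\|,\qquad z^0\in H_N,~t\in[0,T].
\]
It remains to take $\eta$ small. \hfill$\Box$

\begin{theorem}\label{T1}
Assume (\ref{3}) and consider any of the configurations {\rm(V), (A), (AV)}. For a profile $\varphi$ on $[0,T]$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] For every $\eps>0$ there is a gain such that all finite energy solutions of (\ref{1}) satisfy
\[
\E(t)\le(\varphi(t)+\eps)\,\E(0),\qquad t\in[0,T].
\]
\item[\rm(ii)] The profile $\varphi$ is attained by active control.
\item[\rm(iii)] Every test matrix supported in $[0,T)$ satisfies
\begin{equation}\label{24}
\tr Z(0)\le\int_0^T\sqrt{\varphi(t)}\;\|\dot Z(t)-AZ(t)\|_1\,dt .
\end{equation}
\end{itemize}
In {\rm(i)}, the coefficients of the dampers that are present can be chosen as restrictions of smooth, strictly positive, $T$-periodic functions.
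\end{theorem}
\textbf{Proof.} The implication (i)$\Rightarrow$(iii) follows from (\ref{14}).

(iii)$\Rightarrow$(ii). Fix $N$. The operator $\D$ is injective on the test matrices on $H_N$ that are supported in $[0,T)$. By (\ref{24}), the functional $\D Z\mapsto-\tr Z(0)$ is dominated by the seminorm $\int_0^T\sqrt\varphi\,\|\cdot\|_1dt$. Extend it, by the Hahn-Banach theorem, to all integrable matrix functions. We obtain a measurable matrix function $X_N$ with $\|X_N(t)\|\le\sqrt{\varphi(t)}$ almost everywhere and
\[
\tr Z(0)+\int_0^T\tr(X_N^*\,\D Z)\,dt=0 .
\]
Test matrices of rank one show that $X_N(t)\Pi_Nz^0$ satisfies (\ref{13}) for all $\zeta$ with values in $\ker B_N^*$. These kernels increase with $N$. A subsequence of the operators $z^0\mapsto X_N\Pi_Nz^0$, from $H$ to $L^2(0,T;H)$, converges in the weak operator topology. The limit satisfies (\ref{13}) for all $N$. It also satisfies $\|z(t)\|^2\le\varphi(t)\|z^0\|^2$ almost everywhere, since this condition defines a closed convex set.

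(ii)$\Rightarrow$(i). Let $\tau,\eta>0$ be small. Proposition \ref{P4} gives $K$ and $N$ with $\|(I-\Pi_N)U_{KI}(\tau)\|\le\eta$. Let $k$ be the gain of Proposition \ref{P6} for this $N$, with error $\eta$. Replace it by
\[
k'=(1-\psi)KI+\psi\,(k+\eta'I),\qquad\psi\in C_c^\infty(0,T-\tau),\quad0\le\psi\le1 .
\]
If $\eta'>0$ is small and $\psi=1$ outside a small set, then by Remark \ref{R1} the estimate on $H_N$ still holds on $[0,T-\tau]$, with error $2\eta$.

Use the gain $KI$ on $[0,\tau]$ and $k'(t-\tau)$ on $[\tau,T]$. This gain is smooth, positive, and equal to $KI$ near both endpoints. Splitting the state at time $\tau$ by means of $\Pi_N$, we obtain, for all $z^0\in H$,
\[
\|z(t)\|\le\Big(\sqrt{\varphi((t-\tau)^+)+2\eta}+\eta\Big)\|z^0\|,\qquad t\in[0,T].
\]
Since $\varphi$ is uniformly continuous, (i) follows. \hfill$\Box$

\begin{corollary}\label{C1}
The square roots of the profiles satisfying {\rm(i)} form a convex set.
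\end{corollary}

Indeed, (\ref{24}) is linear in $\sqrt\varphi$. We now turn to the optimal constants. Define
\[
\gamma(T)=\inf_k\,\sup_{\E(0)>0}\frac{\E(T)}{\E(0)},\qquad T_*=\inf\{T:\gamma(T)=0\}.
\]
The function $\gamma$ is nonincreasing, so it equals its right limit $\gamma(T+0)$ for all but countably many $T$. Let $M(\sigma)$ be the infimum of the constants $M$ for which some gain yields (\ref{2}) for all solutions.

\begin{theorem}\label{T2}
Assume (\ref{3}) and consider any of the three configurations. Then
\begin{equation}\label{25}
\sqrt{\gamma(T+0)}=\sup\Big\{\tr Z(0)-\int_0^T\|\D Z\|_1dt:\ \|Z(T)\|_1\le1\Big\},
\end{equation}
where $Z$ runs over the test matrices. Moreover, $T\ge T_*$ if and only if
\begin{equation}\label{26}
\tr Z(0)\le\int_0^T\|\D Z\|_1\,dt\qquad\text{for all test matrices}.
\end{equation}
Suppose that $T_*<\infty$ and $\sigma>0$. Then $M(\sigma)=e^{\sigma T_\sigma}$, where $T_\sigma$ is the least $\theta\ge0$ such that
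\begin{equation}\label{27}
\tr Z(0)\le\int_0^\infty e^{-\sigma(t-\theta)^+/2}\,\|\D Z\|_1\,dt\qquad\text{for all test matrices}.
\end{equation}
Every $M>M(\sigma)$ is realized in (\ref{2}) by a smooth, positive, periodic gain. As $\sigma\to\infty$, $T_\sigma$ is nondecreasing and tends to $T_*$.
\end{theorem}
\textbf{Proof.} Let $s\ge0$ be the supremum in (\ref{25}). Apply (\ref{14}) at time $T+\tau$, take the infimum over the gains and let $\tau\to0$. This gives $s^2\le\gamma(T+0)\le1$.

Conversely, let $\varphi$ be a profile on $[0,T+\tau]$ with $\varphi=1$ on $[0,T]$ and $\varphi(T+\tau)=s^2$. For $Z$ supported in $[0,T+\tau)$ we have $\|Z(T)\|_1\le\int_T^{T+\tau}\|\D Z\|_1dt$, since $e^{tA}$ is an isometry. By homogeneity,
\[
\tr Z(0)\le\int_0^T\|\D Z\|_1dt+s\|Z(T)\|_1\le\int_0^{T+\tau}\sqrt\varphi\,\|\D Z\|_1dt .
\]
Theorem \ref{T1} gives $\gamma(T+\tau)\le s^2$. This proves (\ref{25}). Condition (\ref{26}) says that $s=0$, that is, $T\ge T_*$.

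Now let $T_*<\infty$. By (\ref{26}), inequality (\ref{27}) holds with $\theta=T_*$. The set of admissible $\theta$ is closed and shrinks as $\sigma$ grows. So $T_\sigma$ exists and is nondecreasing, with a limit $\theta_\infty\le T_*$. Letting $\sigma\to\infty$ in (\ref{27}) with $\theta=\theta_\infty$ gives (\ref{26}) with $T=\theta_\infty$. Hence $\theta_\infty=T_*$.

If (\ref{2}) holds with $M=e^{\sigma\theta}$, then $\|U_k(t)\|^2\le e^{-\sigma(t-\theta)^+}$, and (\ref{14}) implies (\ref{27}). Thus $M(\sigma)\ge e^{\sigma T_\sigma}$.

For the converse, put $\varphi(t)=e^{-\sigma(t-T_\sigma)^+}$. By Theorem \ref{T1}, it has property (i) on every bounded interval. We pass to the half-line by convexity. Fix $T_0>T_*$ and an integer $L$, and put $t_l=l(T_0+1)$ and $T=t_{L+1}$. For $1\le l\le L$, define a profile $\varphi_l$ on $[0,T]$ as follows. It equals $\varphi$ on $[0,t_l]$, is constant on $[t_l,t_l+T_0]$, falls linearly to zero on $[t_l+T_0,t_{l+1}]$, and vanishes afterwards. It has property (i): use a gain for $\varphi$ until time $t_l$, and then use $\gamma(T_0)=0$.

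By Corollary \ref{C1}, the profile $\bar\varphi=\big(L^{-1}\sum_l\sqrt{\varphi_l}\big)^2$ has property (i). At each time, at most one $\varphi_l$ exceeds $\varphi$. Therefore
\[
\bar\varphi\le\big(1+L^{-1}e^{\sigma(T_0+1)/2}\big)^2\varphi,\qquad\bar\varphi(T)=0 .
\]
Take the $T$-periodic gain of Theorem \ref{T1} for $\bar\varphi$, with $\eps=L^{-1}e^{-2\sigma T}$. On $[0,T]$ it gives (\ref{2}) with
\[
M=\big(1+L^{-1}e^{\sigma(T_0+1)/2}\big)^2e^{\sigma T_\sigma}+L^{-1}.
\]
For $t\in[nT,(n+1)T]$, $n\ge1$, it gives $\E(t)\le\eps^n\E(0)\le e^{-\sigma t}\E(0)$. Letting $L\to\infty$ completes the proof. \hfill$\Box$

\begin{remark}\label{R2}
A test matrix on $H_N$ involves only the frequencies $\omega_n$ and the tip values $\beta_{jn}$ with $n\le N$. Restricting (\ref{25})--(\ref{27}) to such matrices gives lower bounds, valid for the full beam, that increase to the exact values as $N\to\infty$.
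\end{remark}

\section{Some special cases}

Let $\omega_*$ be the fundamental frequency of the beam with its springs and with $k_a=k_v=0$. In case (V), $\omega_*=\omega_1$.

\subsection{Beams with a finite critical time}

\begin{theorem}\label{T3}
Assume (\ref{3}). In every configuration, $T_*\ge\pi/(2\omega_*)$. If
\begin{equation}\label{28}
c\,\|z^0\|^2\le\|Cz^0\|^2_{L^2(0,\tau)}\le\varkappa c\,\|z^0\|^2,\qquad z^0\in H,
\end{equation}
with $c>0$, then
\begin{equation}\label{29}
T_*\le\tau\left(1+\left\lceil\tfrac14\varkappa\ln\varkappa\right\rceil\right).
\end{equation}
In cases {\rm(V)} and {\rm(AV)}, $T_*$ is always finite. In case {\rm(A)} it is finite if and only if $\phi_n''(\ell)\ne0$ for all $n\ge1$, and in particular when $k_d=0$.
\end{theorem}
\textbf{Proof.} Let $\phi_*$ be the $\rho$-normalized mode of frequency $\omega_*$. Take $u_0=\phi_*/\omega_*$ and $u_1=0$, and put $q=\omega_*(u,\phi_*)_\rho$. Then $q(0)=1$ and $q^2+\dot q^2/\omega_*^2\le2\E(t)\le1$. It follows that $q(t)\ge\cos\omega_*t$, and so $\gamma(t)\ge\cos^2\omega_*t$, for $t\le\pi/(2\omega_*)$.

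For the upper bound we use the usual Gramian controls. Put $\Gamma_t=C^*1_{(0,t)}C$ and $a=2/(c+\varkappa c)$. By (\ref{6}), the input $f=-aCz^0$ on $(0,\tau)$ produces $z(t)=e^{tA}(I-a\Gamma_t)z^0$. We have $\|I-a\Gamma_t\|\le1$ for $t\le\tau$, and
\[
\|I-a\Gamma_\tau\|\le\frac{\varkappa-1}{\varkappa+1}\le e^{-2/\varkappa}.
\]
After $\lceil\frac14\varkappa\ln\varkappa\rceil$ repetitions we reach a state $z^1$ with $\|z^1\|\le\varkappa^{-1/2}\|z^0\|$. From this state, the input $f=-C\Gamma_\tau^{-1}z^1$ produces $e^{tA}(\Gamma_\tau-\Gamma_t)\Gamma_\tau^{-1}z^1$, which vanishes at $t=\tau$. Moreover,
\[
\|(\Gamma_\tau-\Gamma_t)\Gamma_\tau^{-1}\|\le\|\Gamma_\tau^{1/2}\|\,\|\Gamma_\tau^{-1/2}(\Gamma_\tau-\Gamma_t)\Gamma_\tau^{-1/2}\|\,\|\Gamma_\tau^{-1/2}\|\le\sqrt\varkappa .
\]
So a linear active control brings every state to rest at the time $T_1$ on the right of (\ref{29}), and the energy never exceeds its initial value. Every profile equal to $1$ on $[0,T_1]$ is thus attained by active control, and Theorem \ref{T1} gives $T_*\le T_1$.

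By Proposition \ref{P1} and (\ref{12}), condition (\ref{28}) holds for large $\tau$ provided that $\sum_{j\in J}|\beta_{jn}|^2>0$ for every $n$. This is true in cases (V) and (AV), and in case (A) under the stated condition. If $\phi_n''(\ell)=0$ in case (A), then the $n$-th mode is undamped for every gain. \hfill$\Box$

\subsection{A uniform cantilever with one or two dampers}

Let $\rho=m$ and $r=EI$ be constant, and let $k_r=k_d=0$. With two dampers, this is the mast control model discussed in \cite{BHK}. Here $\omega_*=s_1^2\ell^{-2}\sqrt{EI/m}$, where $s_1<s_2<\dots$ are the positive roots of $\cos s\cosh s=-1$.

\begin{corollary}\label{C2}
For this beam, in both configurations {\rm(V)} and {\rm(AV)}, we have $\pi/(2\omega_*)\le T_*\le2\pi/\omega_*$. In particular,
\[
0.44\,\ell^2\sqrt{m/EI}\le T_*\le1.79\,\ell^2\sqrt{m/EI}.
\]
\end{corollary}
\textbf{Proof.} Consider case (V), and choose the unit of time so that $\omega_1=1$. We use the classical data of the cantilever: $|\phi_n(\ell)|$ does not depend on $n$, $s_1=1.875\ldots$, $s_2=4.694\ldots$, and $|s_n-(n-\frac12)\pi|<10^{-3}$ for $n\ge3$. Hence $\omega_2\ge6$, and $\omega_{n+1}-\omega_n\ge11$ for $n\ge2$.

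Write the Gram matrix of the functions $e^{i\nu t}$, $\nu\in S$, on $(0,\pi)$ as $\pi I+Q$. The block of $Q$ for $\nu=\pm1$ vanishes. By (\ref{12}), the block for $|\nu|\ge\omega_2$ has norm at most $2\pi/11<0.58$. The entries of the mixed block are bounded by $2/|\nu-\nu'|$, so its squared Hilbert-Schmidt norm is at most
\[
8\sum_{l\ge0}\left(\frac1{(5+11l)^2}+\frac1{(7+11l)^2}\right)\le8\left(\frac1{25}+\frac1{49}+\frac{\pi^2}{363}\right)<0.84^2 .
\]
Thus $\|Q\|<\pi/2$, and (\ref{28}) holds with $\tau=\pi$ and $\varkappa=3$. Theorem \ref{T3} gives $T_*\le2\pi$.

For case (AV) it suffices to check that the trajectories used in case (V) are also controlled motions for (AV). In fact, this holds for every finite energy weak solution $u$ of the beam equation that is clamped at $x=0$. In case (AV), an element $\zeta\in\ker B_N^*$ is a pair of a displacement $\psi$ and a velocity $\chi$ with
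\[
\chi\in H_0^2(0,\ell),\qquad(r\psi''+k_r\psi')(\ell)=0,\qquad(r\psi'')'(\ell)=k_d\psi(\ell).
\]
Then $\fa(u,\psi)=\int u\,(r\psi'')''dx$, and therefore
\[
\frac d{dt}\langle z,\zeta\rangle=\int_0^\ell u_t\,(r\psi'')''dx-\fa(u,\chi)=-\langle z,A\zeta\rangle .
\]
This implies (\ref{13}). \hfill$\Box$

\section{Conclusions}

For a smooth beam without internal damping, scheduled boundary dampers attain, up to an arbitrarily small error, exactly those decay profiles that linear active control attains. When $T_*<\infty$, the best constants in (\ref{2}) are related by $M=e^{\sigma T_\sigma}$, and the delay $T_\sigma$ tends to $T_*$ as $\sigma\to\infty$. All these quantities are determined by the natural frequencies and the tip values of the modes, through (\ref{25})--(\ref{27}).

The formulas are variational, and we do not have a closed expression for $T_*$. The gains (\ref{20}) are large and oscillate at the frequencies of very high modes, so the results describe the limits of the Euler-Bernoulli model and not a practical design. The optimal decay under a prescribed bound on the size or bandwidth of the gain is not determined here, nor is the case $\mu\not\equiv0$.

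\end{document}
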